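# The Power Cost of Sensing Without Feedback for High-Dimensional Continuous-Time Gauss–Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract—** An $n$-dimensional Gauss–Markov process is estimated with zero delay from the output of a causal sensor in white Gaussian noise. The sensor may be nonlinear, have memory, and share a random seed with the estimator, but it receives no feedback. With feedback, mean-square error $D$ is attainable with power $2R(D)$, where $R(D)$ is the information–distortion function of Tanaka, Skoglund and Ugrinovskii. We determine the order of the additional power needed without feedback. For uniformly well-conditioned sources, at distortions $D\asymp n$ for which the information-optimal linear sensor is uniformly nonsingular, it is $\Theta(n^{3/5}(\log n)^{2/5})$ as $n\to\infty$. If the time-averaged fourth moment of the sensor signal is limited to a sufficiently large fixed multiple of $n^2$, it is $\Theta(n^{2/3})$. The leading constants are not determined.

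## I. Introduction

This paper studies how much power a sensor must spend so that a vector Gauss–Markov process can be tracked through white Gaussian noise. Tanaka, Skoglund and Ugrinovskii [1] computed, by semidefinite programming, the least mutual information rate $R(D)$ at which a linear sensor attains mean-square error (MSE) $D$. They asked what nonlinear sensors can add. We take up that question with signal power as the cost.

A signal of power $\Pi$ carries at most $\Pi/2$ nats per unit time, so the natural benchmark is $2R(D)$. With feedback, the benchmark is met by applying the optimal gain of [1] to the estimation error. Without feedback, the same gain must be applied to the state. For the sources considered here, this wastes power of order at least $n$, and infinite power if the source is not stable. We show that, under the regularity conditions of Section II-C, the best feedback-free sensor needs power
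$$
2R(D)+\Theta\big(n^{3/5}(\log n)^{2/5}\big),\qquad R(D)\asymp n .
$$
Attaining this order requires impulsive signals. If the fourth moment of the signal is held to order $n^2$, the excess is at least of order $n^{2/3}$.

Identities linking mutual information and estimation error in white noise are due to Duncan [2], Kadota et al. [3] and Guo et al. [4]. Tanaka et al. [5] added a gain constraint to the problem of [1]. Cuvelier et al. [6] used $R(D)$ to bound the bit rate of event-based encoders. Han et al. [7] and Jin et al. [8] studied tracking under power constraints when feedback is available.

For channels without feedback, Sahai and Mitter [9] related the tracking of unstable sources to anytime reliability. Sahai [10] gave an orthogonal tree code for the white-noise channel. Ziv [11] showed that near-optimal modulation schemes are sensitive to the signal-to-noise ratio (SNR). Kochman et al. [12] turned such sensitivity into a square-root lower bound for block transmission of a binary source. These works do not determine the cost of zero-delay tracking in continuous time, where the sensor chooses its own time scale.

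The exponent $3/5$ balances two losses. Updating the estimate only every $\tau$ seconds costs power $n\tau^2$. Protecting each digital update against noise costs $\sqrt{n\log n/\tau}$. Our upper bounds realize this balance with known tools: channel simulation [13], [14], the code of [10], and Gallager's bound [15].

The main contribution is the converse, which must also cover analog and hybrid sensors. We show that a sensor that avoids the second loss is approximately linear in the estimation error. We then show that such a sensor would have to know the channel noise. The latter step compares independent receivers, in the spirit of direct-product testing [16].

Section II formulates the problem. Section III proves the converse and states the main theorem. Section IV applies zero-delay source coding to attain the bounds, and Section V concludes.

*Notation:* Logarithms are natural. We write $|\cdot|$ for Euclidean and $L^2$ norms, $\|\cdot\|$ for the Hilbert–Schmidt norm, and $\operatorname{Var}$ for the trace of a covariance. For a random vector $Z$ and a $\sigma$-algebra $\mathcal G$, put
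$$
\kappa(Z|\mathcal G)=\mathbb E\,\mathrm{KL}\big(P_{Z|\mathcal G}\,\|\,\mathcal N(0,I)\big).
$$
We often use the chain rule $\kappa(Z|\mathcal G,\mathcal H)=\kappa(Z|\mathcal G)+I(Z;\mathcal H|\mathcal G)$. Constants $c,C>0$ may change from line to line and never depend on $n$.

## II. Problem Formulation

The source and the sensor are
$$
dX_t=AX_t\,dt+B\,dW_t,\qquad dY_t=M_t\,dt+dV_t,
$$
with $X_0=0\in\mathbb R^n$ and $Y_0=0$. Here $W$ and $V$ are independent standard Wiener processes, and $Y$ has any finite dimension. A seed $U$, independent of $(W,V)$, is known at both ends. The signal $M_t$ is any progressively measurable function of $U$ and $X_0^t$. We write $\Xi=(X,U)$.

### A. Minimum mean-square error estimate

Let $\hat X_t=\mathbb E[X_t|Y_0^t,U]$ and $e_t=X_t-\hat X_t$. The distortion constraint is
$$
\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|e_t|^2dt\le D. \tag{1}
$$

### B. Mutual information

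Observing $Y$ on an interval amounts to observing $S+V$, where $S\in L^2$ is the restriction of $M$ and $V$ now denotes white noise. We use the Hilbert-space form of the I-MMSE identity.

**Theorem 1** ([4]). *Let $S$ be a function of $\Xi$ and a $\sigma$-algebra $\mathcal P$, with $\mathbb E|S|^2<\infty$. Let $V$ be independent of $(\Xi,\mathcal P)$. Then $q(a)=\mathbb E\big|\mathbb E[S\,|\sqrt a S+V,\mathcal P]\big|^2$ is nondecreasing, and*
$$
2I(\Xi;\sqrt aS+V|\mathcal P)=a\,\mathbb E|S|^2-\int_0^a q(a')\,da' .
$$

By [1, Theorem 2], for controllable $(A,B)$,
$$
R(D)=\min\Big\{\operatorname{Tr}A+\tfrac12\operatorname{Tr}(B^\top P^{-1}B):\ P\succ0,\ AP+PA^\top+BB^\top\succeq0,\ \operatorname{Tr}P\le D\Big\}. \tag{2}
$$

### C. Power–MMSE trade-off via sensor design

The *power* of a sensor is $\limsup_T T^{-1}\int_0^T\mathbb E|M_t|^2dt$. Let $\Pi(D)$ be its infimum subject to (1). Let $\Pi_\Lambda(D)$ be the infimum subject to (1) and
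$$
\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|M_t|^4dt\le\Lambda n^2. \tag{3}
$$

Put $P=D(BB^\top)^{1/2}/\operatorname{Tr}[(BB^\top)^{1/2}]$. We call $(A,B,D)$ **$K$-regular** if
$$
\|A\|_{\rm op}\le K,\quad K^{-1}I\preceq BB^\top\preceq KI,\quad K^{-1}\le D/n\le K,\quad AP+PA^\top+BB^\top\succeq K^{-1}I .
$$
For bounded $A$ and well-conditioned $B$, this holds for some $K$ whenever $D/n$ is a small constant. Our constants may depend on $K$.

By Cauchy–Schwarz, this $P$ solves (2). We henceforth use the coordinates $P^{-1/2}X$, keeping the names $X$ and $A$. The diffusion matrix becomes $\Theta=P^{-1/2}BB^\top P^{-1/2}$, a multiple of $P$. Constraint (1) then bounds the time average of $\mathbb E\,e_t^\top\Theta e_t$ by $\operatorname{Tr}\Theta$. With $N=A+A^\top+\Theta$ and $R=R(D)$,
$$
cI\preceq\Theta,\,N\preceq CI,\qquad 2R=\operatorname{Tr}N .
$$

## III. Main Result

We begin with standard consequences of being close to Gaussian. They are proved in Appendix A.

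**Lemma 1.** *Let $\kappa=\kappa(Z|\mathcal G)$ and $\Sigma=\operatorname{Cov}(Z|\mathcal G)$. Let the vector $g$ and the symmetric matrix $Q$ be $\mathcal G$-measurable.*

*(a) $\kappa(Z-\mathbb E[Z|\mathcal G]\,|\mathcal G)=\kappa-\frac12\mathbb E|\mathbb E[Z|\mathcal G]|^2$. Consequently $\mathbb E[2\langle Z,g\rangle-|g|^2]\le2\kappa$ and $|\mathbb E\langle Z,g\rangle|\le(2\kappa\,\mathbb E|g|^2)^{1/2}$.*

*(b) If $\|Q\|_{\rm op}\le\lambda$, then $|\mathbb E(Z^\top QZ-\operatorname{Tr}Q)|\le C(\kappa\,\mathbb E\|Q\|^2)^{1/2}+C\lambda\kappa$. With $\kappa+1$ in place of $\kappa$, the same bound holds for $\mathbb E|Z^\top QZ-\operatorname{Tr}Q|$.*

*(c) If $Q\succeq0$, then $\mathbb E\operatorname{Tr}Q\Sigma\ge\mathbb E\operatorname{Tr}Q-2(\kappa\,\mathbb E\|Q\|^2)^{1/2}$. For $\theta\le e^{-2}$, the expected number of eigenvalues of $\Sigma$ below $\theta$ is at most $4\kappa/\log(1/\theta)$.*

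To pass from time averages to single intervals, we measure time from a random origin $u$, independent of $(\Xi,V)$. Let $\mathcal P_t$ be generated by $u$, $U$ and all channel output up to time $t$, including the output before $u$.

A *window* is an interval $[t,t+s]\subset[0,1]$. It has past $\mathcal P=\mathcal P_t$, signal $S$ and output $Y=S+V$. We also attach to it
$$
E=2Rs,\quad Z=X_{t+s}-e^{As}\hat X_t,\quad \hat Z=\mathbb E[Z|\mathcal P,Y],\quad \Gamma=2\langle Z,\hat Z\rangle-|\hat Z|^2 .
$$
Its *decoded energy* is $q=\mathbb E|\mathbb E[S|\mathcal P,Y]|^2$. The next lemma is proved in Appendix B.

**Lemma 2.** *Suppose a sensor satisfies (1) with power less than $2R+\delta$, where $1\le\delta\le n$. Then $u$ can be chosen so that $\kappa(e_t|\mathcal P_t)\le C\delta$ for $t\in[0,1]$, and every window satisfies*
$$
E-C\delta s\le2I(\Xi;Y|\mathcal P)\le\mathbb E|S|^2\le E+\delta s, \tag{4}
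$$
$$
\kappa(Z|\mathcal P)\le C(\delta+ns^2),\qquad \mathbb E|\hat Z|^2\ge E-C(\delta+ns^2), \tag{5}
$$
$$
\mathbb E|\Gamma-E|\le C(\sqrt{n\delta}+ns^2). \tag{6}
$$
*Under (3), we also have $\mathbb E|S|^4\le2\Lambda n^2s^2$.*

The following lemma is the key step. It says that an efficient signal with little decoded energy is approximately linear.

**Lemma 3.** *Let $S$ and $Z\in\mathbb R^n$ be functions of $(\Xi,\mathcal P)$. Let $Y=S+V$ with $V$ independent of $(\Xi,\mathcal P)$, and define $\hat Z$ and $q$ as above. Suppose that for some $E>0$ and $\varepsilon\le1$,*
$$
\mathbb E|S|^2\le(1+\varepsilon)E,\quad \mathbb E|\hat Z|^2\ge(1-\varepsilon)E,\quad \kappa(Z|\mathcal P)\le\varepsilon E,\quad q\le\varepsilon E. \tag{7}
$$
*Put $\bar Z=\mathbb E[\hat Z|\Xi,\mathcal P]$. There is an operator $H=H(\Xi,\mathcal P):L^2\to\mathbb R^n$ with $\|H\|_{\rm op}\le1$ such that*
$$
\hat Z=\bar Z+HV+r,\qquad \mathbb E|\bar Z|^2\le4\varepsilon E,\qquad\mathbb E|r|^2\le C\sqrt\varepsilon E, \tag{8}
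$$
$$
\big|\mathbb E\|H\|^2-E\big|\le C\sqrt\varepsilon E,\qquad \mathbb E\|HH^\top\|^2\le C\varepsilon E. \tag{9}
$$
*Let the replica $\Xi'$ be a conditionally independent copy of $\Xi$ given $(\mathcal P,Y)$, and put $H'=H(\Xi',\mathcal P)$. Then*
$$
I(\Xi;\Xi'|\mathcal P)\le\varepsilon E,\qquad \mathbb E\|H-H'\|^2+\mathbb E|S-H'^\top Z|^2\le C\varepsilon^{1/4}E. \tag{10}
$$

*Proof.* All conditioning includes $\mathcal P$. Primes denote quantities computed from $\Xi'$.

*Step 1: the replica is nearly independent of $\Xi$.* Exchangeability gives $\mathbb E\langle S',Y\rangle=\mathbb E|S|^2$ and $\mathbb E\langle S',S\rangle=q$. By the variational formula for relative entropy,
$$
I(\Xi';Y|\Xi)=I(\Xi';V|\Xi)\ge\mathbb E\langle S',V\rangle-\tfrac12\mathbb E|S'|^2=\tfrac12\mathbb E|S|^2-q .
$$
Therefore $I(\Xi;\Xi')=I(\Xi';Y)-I(\Xi';Y|\Xi)\le q$, and $\kappa(Z'|\Xi)\le2\varepsilon E$. Since $\mathbb E[Z'|\Xi]=\bar Z$, Lemma 1(a) gives $\mathbb E|\bar Z|^2\le4\varepsilon E$. The same lemma gives
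$$
w:=\mathbb E|\hat Z|^2\le(1+3\varepsilon)E,\qquad \kappa(Z-\hat Z|Y)\le2\varepsilon E .
$$

*Step 2: the estimate is linear in the noise.* Given $\Xi$, expand $\hat Z=\bar Z+H_0V+r_0$ in Wiener chaos, where $r_0$ collects the orders at least two. Put $w_0=\mathbb E|\bar Z|^2$ and $w_2=\mathbb E|r_0|^2$.

Take a second observation of $S$ whose noise has correlation $1/2$ with $V$, and let $\hat Z_2$ be the estimate formed from it alone. Then
$$
\mathbb E\langle\hat Z,\hat Z_2\rangle\le w/2+w_0/2-w_2/4 .
$$
The two observations together are equivalent to one at SNR $4/3$. Lemma 1(a) with $g=\frac23(\hat Z+\hat Z_2)$ yields
$$
\tfrac43w-\tfrac49w_0+\tfrac29w_2\le2\varepsilon E+\tfrac43(1+\varepsilon)E .
$$
Hence $w_2\le C\varepsilon E$.

*Step 3: the singular values are small.* Let $\lambda_i$ be the eigenvalues of $H_0H_0^\top$. Put $Q=\min(H_0H_0^\top,I)$ and $\sigma=\mathbb E\sum_i\lambda_i\min(\lambda_i,1)$, so that $\mathbb E\|Q\|^2\le\sigma$. Since $\mathbb E[Z'|\Xi,Y]=\hat Z$,
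$$
\sigma\le\mathbb E\hat Z^\top Q\hat Z=\mathbb EZ'^\top QZ'-\mathbb E(Z'-\hat Z)^\top Q(Z'-\hat Z)\le C\sqrt{\sigma\varepsilon E}+C\varepsilon E .
$$
The last inequality applies Lemma 1(b) given $\Xi$ and given $(\Xi,Y)$. Thus $\sigma\le C\varepsilon E$. Obtain $H$ from $H_0$ by deleting the components with $\lambda_i>\sqrt\varepsilon$. Their expected total is at most $\sigma/\sqrt\varepsilon$, which proves (8) and (9).

*Step 4: the two operators agree.* Write (8) for both $(\Xi,Y)$ and $(\Xi',Y)$. Since $Y-S'=V+S-S'$, the vector $(H-H')V+r-r'$ is a function of $(\Xi,\Xi')$. Hence
$$
\mathbb E\operatorname{Var}\big((H-H')V\,\big|\,\Xi,\Xi'\big)\le C\sqrt\varepsilon E .
$$
Also $I(V;\Xi'|\Xi)\le I(\Xi';Y)\le E$. Apply Lemma 1(c) to the coordinates of $V$ in the row space of $H-H'$, and use (9). This gives $\mathbb E\|H-H'\|^2\le C\sqrt\varepsilon E$.

*Step 5: the signal is linear in the source.* Let $Y^\circ=S+V^\circ$ have fresh noise, and set
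$$
g=\hat Z(Y^\circ)-H'Y^\circ=\bar Z+r^\circ+(H-H')V^\circ-H'S .
$$
As $\|H'\|_{\rm op}^2\le\sqrt\varepsilon$, we have $\mathbb E|g|^2\le C\sqrt\varepsilon E$. The vector $g$ is a function of $(\Xi',Y^\circ)$, and $\kappa(Z|\Xi',Y^\circ)\le3E$. By Lemma 1(a),
$$
\mathbb E\langle H'^\top Z,S\rangle=w-\mathbb E\langle Z,g\rangle\ge w-C\varepsilon^{1/4}E .
$$
Lemma 1(b), given $\Xi'$, shows that $\mathbb E|H'^\top Z|^2\le w+C\varepsilon E$. Expanding $\mathbb E|S-H'^\top Z|^2$ completes (10). ∎

We now consider sequences of $K$-regular problems with $n\to\infty$, and sensors as in Lemma 2. The next two lemmas give incompatible bounds on the decoded energy.

**Lemma 4.** *Suppose that $\delta\ge n^{3/5}$ and that one of the following holds:*

*(i) $\delta=o(n^{3/5}(\log n)^{2/5})$;*

*(ii) $\delta=o(n^{2/3})$, and (3) holds with a fixed $\Lambda$.*

*Then for each fixed $h\in(0,1]$, all windows of length $h$ satisfy $q\le(Ch+o(1))\,nh$, uniformly in their position. The constant $C$ does not depend on $h$.*

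*Proof.* Let $t_1$ be the end of the window. Cut the window into short windows of a common length $s$, where
$$
\sqrt{\delta/n}\ll s\ll n\log n/\delta^2\ \text{ in case (i)},\qquad \delta/n\ll s\ll n/\delta^2\ \text{ in case (ii)}.
$$
From now on $S,Z,E,\mathcal P$ refer to a short window. It suffices to prove, uniformly over short windows, that
$$
\mathbb E|\mathbb E[S|\mathcal P_{t_1}]|^2\le(Ch+o(1))E. \tag{11}
$$
Put $\gamma=(\delta+ns^2)/E$. Then $\gamma\to0$, and $\gamma=n^{-1/5+o(1)}$ in case (i).

*Step 1: efficiency holds with high probability.* Let $\iota$ be the log-density of $P_{Z|\mathcal P}$ relative to $\mathcal N(0,I)$, evaluated at $Z$. Define
$$
F=\iota+\langle S,V\rangle+\tfrac12|S|^2-\tfrac12\Gamma .
$$
The factor $e^{-\langle S,V\rangle-|S|^2/2}$ turns $Y$ into white noise independent of $(\Xi,\mathcal P)$. Integrating over $Z$ then gives $\mathbb Ee^{-F}\le1$. Hence $\mathbb E|F|\le\mathbb EF+2\le C\gamma E$, by (4), (5) and $\mathbb E\Gamma=\mathbb E|\hat Z|^2$. Likewise $\mathbb E|\iota|\le C\gamma E$. Also $\mathbb E|\langle S,V\rangle|\le C\sqrt E\le C\delta$.

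Next, $\Gamma-|\hat Z|^2=2\langle Z-\hat Z,\hat Z\rangle$. By Lemma 1(b), the component of $Z-\hat Z$ along $\hat Z$ has second moment at most $C\delta$. Together these bounds give
$$
\mathbb E\big|\Gamma-|S|^2\big|+\mathbb E\big||\hat Z|^2-|S|^2\big|\le C\sqrt\gamma\,E. \tag{12}
$$
Let $\mathcal A$ be the event that both absolute values in (12) are at most $\gamma^{1/4}E$. Its complement has probability at most $C\gamma^{1/4}$.

Put $m=2$ in case (i) and $m=\frac1{10}\log(1/\gamma)$ in case (ii). Then
$$
\mathbb E\big[|S|^2\,1\{|S|^2>mE\}\big]=o(E). \tag{13}
$$
This follows from (6) and (12) in case (i), and from the fourth-moment bound in case (ii).

*Step 2: attenuate the signal.* Define $\eta>0$ by $\eta^2mE=\frac1{10}\log(1/\gamma)$. The choice of $s$ gives $\eta\to0$ and $\delta s=o(\eta E)$. Consider an auxiliary observation $\tilde Y=(1-\eta)S+\tilde V$ with fresh noise. By Theorem 1 and (4),
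$$
q\big((1-\eta)^2\big)\le C\delta s/\eta=o(E).
$$

We claim that $\tilde Y$ is still efficient. On $\{|S|^2\le mE\}$, the conditional likelihood ratio of $\tilde Y$ to $Y$ has second moment $e^{\eta^2|S|^2}\le\gamma^{-1/10}$. Let $\mathcal B$ be the event that $|S|^2>mE$ or that $\mathcal A$ fails when evaluated at $\tilde Y$. By Cauchy–Schwarz and (13),
$$
m\,\mathbb P(\mathcal B)\le Cm\gamma^{3/40}+o(1)=o(1).
$$
Let $g=\hat Z(\tilde Y)\,1\{|\hat Z(\tilde Y)|^2\le2mE\}$. Outside $\mathcal B$ we have $2\langle Z,g\rangle-|g|^2\ge|S|^2-\gamma^{1/4}E$. The contribution of $\mathcal B$ to the expectation of the left side is $o(E)$. This follows from Lemma 1(a), since $\mathbb E|g1_{\mathcal B}|^2=o(E)$ and $\kappa(Z|\mathcal P,\tilde Y,1_{\mathcal B})\le CE$. Thus
$$
\mathbb E|\mathbb E[Z|\mathcal P,\tilde Y]|^2\ge\mathbb E[2\langle Z,g\rangle-|g|^2]\ge(1-o(1))E .
$$
Lemma 3 now applies to $\tilde Y$ with $\varepsilon=o(1)$. It supplies $\Xi'$ and $H'$ with $\mathbb E\|H'\|^2=(1+o(1))E$ and
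$$
I(\Xi;\Xi'|\mathcal P)+\mathbb E\|H'H'^\top\|^2+\mathbb E|S-H'^\top Z|^2=o(E).
$$

*Step 3: a linear signal is not decoded later.* Let $t'$ be the end of the short window, and put $J=e^{-A(t_1-t')}$ and $Z_1=Z+JX_{t_1}-X_{t'}$. The difference $Z_1-Z$ is centered, has covariance at most $ChI$, and is independent of $(\mathcal P,S,Z,\Xi')$. With Lemma 1(b), this gives
$$
\mathbb E|S-H'^\top Z_1|^2\le(Ch+o(1))E,\qquad \mathbb E|H'^\top Z_1|^2\le(1+Ch+o(1))E .
$$
Let $\mathcal H=(\mathcal P_{t_1},\Xi')$. The replica is independent of the actual channel noise given $(\Xi,\mathcal P)$. Hence $\kappa(e_{t_1}|\mathcal H)\le C\delta+I(\Xi;\Xi'|\mathcal P)=o(E)$. Since $Z_1-Je_{t_1}$ is $\mathcal H$-measurable, Lemma 1(c) gives
$$
\mathbb E\operatorname{Var}(H'^\top Z_1|\mathcal H)\ge(1-Ch-o(1))E .
$$
Subtracting, $\mathbb E|\mathbb E[H'^\top Z_1|\mathcal H]|^2\le(Ch+o(1))E$. The triangle and Jensen inequalities now give (11). ∎

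The optimal feedback sensor does have decoded energy of order $nh^2$. The next lemma shows that this is impossible without feedback.

**Lemma 5.** *Suppose $\delta=o(n)$. For every $C_0$ there is $h\in(0,1]$ such that, for all large $n$, some window of length $h$ has $q>C_0nh^2$.*

*Proof.* Take the windows $[(j-1)h,jh]$, $j=1,\dots,k$, of total length $b=kh\le1$. Suppose each has $q\le C_0nh^2$. We derive a contradiction by choosing first $b$, then $h$, and then $n$.

Constants in this proof may depend on $C_0$, but not on $b$ or $h$. The symbol $\omega$ denotes quantities that tend to zero with $h$, uniformly in $j$, $b$ and $n\ge n_0(h)$. We write $x\approx y$ when the mean squared norm of $x-y$ is at most $\omega n$. Subscripts on $X,\hat X,\mathcal P$ count windows.

By Lemma 2, window $j$ satisfies (7) with $\varepsilon=Ch$. Let $\Xi_j$ be its replica, and put $G_j=H_j/\sqrt h$ and $T_j=S_j/\sqrt h$. A prime now means evaluation at $\Xi_j$. Lemma 3 gives
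$$
\mathbb E\|G_j\|^2\ge cn,\quad \mathbb E\|G_jG_j^\top\|^2\le Cn,\quad G_j\approx G_j',\quad T_j\approx G_j'^\top(X_j-e^{Ah}\hat X_{j-1}). \tag{14}
$$

*Step 1: $G_j$ is nearly independent of the noise after time $0$.* Let $\mathcal G=(\mathcal P_{j-1},\Xi_j)$. Let $\mathcal G^*$ be a conditionally independent copy of $\mathcal G$ given $(\Xi,\mathcal P_0)$, and let $G^*$ be its version of $G_j'$.

Because there is no feedback, $T_j$ is the same for both copies. By (14), with $J=G_j'-G^*$, we have $\mathbb E\operatorname{Var}(J^\top X_j|\mathcal G,\mathcal G^*)\le\omega n$. Also
$$
I(\Xi;\mathcal G,\mathcal G^*|\mathcal P_0)\le2I(\Xi;\mathcal G|\mathcal P_0)\le Cn .
$$
By (5), it follows that $\kappa(X_j-e^{Ajh}\hat X_0|\mathcal G,\mathcal G^*)\le Cn$.

Split $\mathbb R^n$ according to whether the eigenvalues of $\operatorname{Cov}(X_j|\mathcal G,\mathcal G^*)$ lie above or below $\theta$. Lemma 1(c), Cauchy–Schwarz and $\mathbb E\|JJ^\top\|^2\le Cn$ give
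$$
\mathbb E\|J\|^2\le\omega n/\theta+Cn/\sqrt{\log(1/\theta)} .
$$
Taking $\theta=\sqrt\omega$ shows that $J\approx0$. Thus two conditionally independent copies of $G_j$ are close, and
$$
G_j\approx\bar G_j:=\mathbb E[G_j|\Xi,\mathcal P_0].
$$
By exchangeability, $G_j'\approx\bar G_j'$, and hence $\bar G_j\approx\bar G_j'$. The first two bounds in (14) also hold for $\bar G_j$; the second follows from Jensen's inequality.

The operator $G_j'-\bar G_j'$ is $\mathcal G$-measurable and has squared operator norm at most $4/h$. Moreover $\kappa(Z_j|\mathcal G)\le Cnh^2$. Lemma 1(b) therefore allows us to replace $G_j'$ in (14):
$$
T_j\approx\bar G_j'^\top(X_j-e^{Ah}\hat X_{j-1}). \tag{15}
$$

*Step 2: the source and one replica determine part of the estimate.* Let $\mathcal K=(\mathcal P_0,\Xi,\Xi_j)$. Every object in (15) except $\hat X_{j-1}$ is $\mathcal K$-measurable.

Let $\Phi_j$ be $\bar G_j$ with its singular values clipped at $1$. Clipping is a projection onto a convex set, so $\Phi_j\approx\Phi_j'$. Since $\Phi_j'\Phi_j'^\top\preceq\bar G_j'\bar G_j'^\top$, (15) implies
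$$
\mathbb E\operatorname{Var}(\Phi_j'^\top e^{Ah}\hat X_{j-1}|\mathcal K)\le\omega n. \tag{16}
$$

*Step 3: the estimate contains Gaussian noise.* We have
$$
e^{Ah}\hat X_{j-1}=e^{Ajh}\hat X_0+\sum_{i<j}e^{A(j-i)h}\hat Z_i .
$$
The $\hat Z_i$ are martingale differences, so dropping the exponentials from the sum changes it by at most $Cb^3n$ in mean square. Now insert (8). The sum of the $\bar Z_i$ has mean square at most $Ck^2h^2n=Cb^2n$. The terms $\sqrt h(G_i-\bar G_i)V_i+r_i$ are martingale differences for the filtration $(\Xi,\mathcal P_i)$, so their sum has mean square at most $\omega n$. Hence, with $\xi=\sqrt h\sum_{i<j}\bar G_iV_i$, (16) gives
$$
\mathbb E\operatorname{Var}(\Phi_j'^\top\xi|\mathcal K)\le(Cb^2+\omega)n .
$$

Given $(\Xi,\mathcal P_0)$, the vector $\xi$ is centered Gaussian with covariance $Q_j=h\sum_{i<j}\bar G_i\bar G_i^\top$. We have $\mathbb E\|Q_j\|^2\le Cb^2n$ and
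$$
I(\xi;\Xi_j|\Xi,\mathcal P_0)\le I(\mathcal P_{j-1};\Xi_j|\mathcal P_0)+I(\Xi;\Xi_j|\mathcal P_{j-1})\le Cbn .
$$
Write $\xi=Q_j^{1/2}\zeta$ with $\zeta$ standard Gaussian, and apply Lemma 1(c) to $\zeta$ given $\mathcal K$. The variance above is at least $\mathbb E\operatorname{Tr}(\Phi_j'\Phi_j'^\top Q_j)-Cb^{3/2}n$. Using $\Phi_j\approx\Phi_j'$ and putting $\Psi_j=\Phi_j\Phi_j^\top$, we obtain
$$
h\sum_{i<j}\mathbb E\operatorname{Tr}\Psi_i\Psi_j\le\mathbb E\operatorname{Tr}\Psi_jQ_j\le(Cb^{3/2}+\omega)n. \tag{17}
$$

*Step 4: the windows must share directions.* For $a\ge1$ and $\lambda\ge0$ we have $\lambda\le a\min(\lambda,1)+\lambda^2/a$. The two moment bounds on $\bar G_j$ therefore give $\mathbb E\operatorname{Tr}\Psi_j\ge cn$. By Cauchy–Schwarz,
$$
2\sum_{i<j}\mathbb E\operatorname{Tr}\Psi_i\Psi_j\ge\frac1n\Big(\sum_j\mathbb E\operatorname{Tr}\Psi_j\Big)^2-kn\ge(ck^2-k)n .
$$
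Averaging (17) over $j$ yields $cb\le Cb^{3/2}+\omega$. This fails when $b$ is small and $h=b/k$ is then taken small enough. ∎

We can now state the main theorem.

**Theorem 2.** *For every $K$ there are $c,C,n_0>0$ such that every $K$-regular $(A,B,D)$ of dimension $n\ge n_0$ satisfies*
$$
c\,n^{3/5}(\log n)^{2/5}\le\Pi(D)-2R(D)\le C\,n^{3/5}(\log n)^{2/5}.
$$
*There is also $\Lambda_0(K)$ such that, for each fixed $\Lambda\ge\Lambda_0$,*
$$
c\,n^{2/3}\le\Pi_\Lambda(D)-2R(D)\le C\,n^{2/3},
$$
*where $c$ and $n_0$ may now depend on $\Lambda$.*

*Proof.* If either lower bound failed, there would be a sequence of problems and sensors satisfying (i) or (ii) of Lemma 4. We may increase $\delta$ to $n^{3/5}$ if necessary. For each fixed $h$ and all large $n$, every window of length $h$ would then have $q\le(C+1)nh^2$. This contradicts Lemma 5. The upper bounds follow from Lemma 6 below. ∎

For example, tracking an $n$-dimensional standard Wiener process with $D=n$ takes power $n+\Theta(n^{3/5}(\log n)^{2/5})$ without feedback. With feedback, power $n$ suffices.

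## IV. Application

We now turn a zero-delay source code into a scalar sensor that attains both upper bounds. Its parameters are a sampling period $\tau$, a pulse length $\theta$ and a reliability $\lambda$. We use
$$
\text{(I)}\ \ \tau=(\log n/n)^{1/5},\ \theta=\tau^2,\ \lambda=\log n;\qquad
\text{(II)}\ \ \tau=\theta=n^{-1/3},\ \lambda=1 .
$$
Put $\alpha=C_1(\theta+\tau e^{-\lambda/2})$, where $C_1$ is a large constant.

*Source code.* Let $\Sigma(t)$ solve $\dot\Sigma=A\Sigma+\Sigma A^\top+\Theta$ with $\Sigma(0)=(1-\alpha)I-\tau N/2$. In operator norm, for $0\le t\le2\tau$,
$$
\Sigma(t)=(1-\alpha)I+(t-\tau/2)N+O(\tau^2+\alpha\tau). \tag{18}
$$
Consider the Gaussian test channel $f^-=\zeta+f^+$, where $\zeta\sim\mathcal N(0,\Sigma(\tau)-\Sigma(0))$ and $f^+\sim\mathcal N(0,\Sigma(0))$ are independent. The information density $\iota$ of $(f^-,\zeta)$ has variance $O(n\tau)$. By (18), its mean is
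$$
L=\int_0^\tau\Big(\operatorname{Tr}A+\tfrac12\operatorname{Tr}\Theta\Sigma(t)^{-1}\Big)dt=\tau\big(R+O(n\alpha)\big).
$$

The Poisson functional representation [13], [14] provides a random codebook, independent of $f^-$, whose entries $\zeta(1),\zeta(2),\dots$ each have the law of $\zeta$. It also provides an index $m$, computed from $f^-$ and the codebook, such that $(f^-,\zeta(m))$ has the law of $(f^-,\zeta)$ and
$$
\mathbb E[m\,|\,f^-,\zeta(m)]\le1+e^{\iota}.
$$
Put $\ell(m)=(1+1/L)\log m+\log(1+L)$. By Jensen's and Markov's inequalities,
$$
\sum_me^{-\ell(m)}\le1,\qquad \mathbb E\ell(m)\le L+C\log n,\qquad \mathbb E\ell(m)^2\le CL^2. \tag{19}
$$

The seed holds independent codebooks and an initial point $\tilde X_0\sim\mathcal N(0,\Sigma(0))$. The sensor runs a reference $\tilde X$, which follows $\dot{\tilde X}=A\tilde X$ between samples. At time $k\tau$, $k\ge1$, it encodes $X-\tilde X$ into $m_k$ and adds $\zeta_k(m_k)$ to $\tilde X$. The reference built from $m_1,\dots,m_k$ has error law $\mathcal N(0,\Sigma(t-k\tau))$ at time $t\ge k\tau$.

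*Modulation.* Put $\rho=\sqrt{\lambda/L}$ and $a(m)^2=2(1+\rho)(\ell(m)+\lambda/\rho)$. Assign distinct orthonormal Walsh functions on $[k\tau,k\tau+\theta]$ to the sequences $(m_1,\dots,m_k)$. The sensor sends the function of the true sequence with amplitude $a(m_k)$.

At time $k\tau+\theta$, the receiver chooses the sequence $m'$ that maximizes
$$
\prod_{i\le k}\exp\big(a(m_i')y_i(m')-a(m'_i)^2/2-\ell(m_i')\big), \tag{20}
$$
where $y_i(m')$ is the output coordinate along the waveform of $(m_1',\dots,m_i')$. It follows the corresponding reference until the next decoding time.

**Lemma 6.** *For $K$-regular $(A,B,D)$, suitable $C_1$ and large $n$, both parameter choices satisfy (1) with power at most*
$$
2R+C\big(n\alpha+\sqrt{n\lambda/\tau}\big).
$$
*Choice (II) also satisfies (3) with some $\Lambda=\Lambda_0(K)$.*

*Proof.* The power is $\mathbb Ea(m)^2/\tau$. In case (II), the fourth moment is $\mathbb Ea(m)^4/\tau^2$. Both bounds follow from (19), so it remains to check the distortion.

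Put $\beta=1/(1+\rho)$ and condition on $\Xi$. A factor of (20) on a false branch, raised to the power $\beta$, has mean $e^{-\ell(m_i')-\beta\lambda}$. A factor on the true branch, raised to the power $-\beta\rho$, has mean $e^{-\beta\lambda}$. In particular, the $\beta$th powers of (20) are summable, so a maximizer exists almost surely.

Let $\mathcal E_j$ be the event that the first wrong index is $j$, and put $d=k-j+1$. Gallager's argument gives, for any function $\varphi\ge0$ of the decoded sequence,
$$
\mathbb E[\varphi1_{\mathcal E_j}|\Xi]\le e^{-\lambda d}\Big(\sum_{m_j',\dots,m_k'}\varphi(m')^{1/\rho}\prod_{i=j}^ke^{-\ell(m_i')}\Big)^{\rho}.
$$
Use this with $\varphi=1$ and with $\varphi=|\zeta_i(m_i')|^2$. Average over the seed, using Jensen's inequality and $(\mathbb E|\zeta|^{2/\rho})^\rho\le Cn\tau$. Let $g_j$ be the difference between the true and decoded references, multiplied by $1_{\mathcal E_j}$. We obtain
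$$
\mathbb E|g_j|^2\le Cn\tau d^2e^{(C\tau-\lambda)d}. \tag{21}
$$

Let $f$ be the error of the true reference. We need its correlation with $g_j$. The vector $g_j$ is determined by the codebooks and true indices from $j$ to $k$, the indicator of $\mathcal E_j$, and the noise on the subtree below the true prefix. That noise is independent of $\Xi$.

Undoing updates $j,\dots,k$ turns $f$ into a Gaussian vector of larger covariance that is independent of those codebooks. Comparing differential entropies, the information that these data carry about $f$ is at most the entropy of $(m_j,\dots,m_k)$ plus $\log2$. By (19), this is at most $Cdn\tau$. Lemma 1(a), after whitening $f$, gives
$$
|\mathbb Ef^\top\Theta g_j|\le C(dn\tau\,\mathbb E|g_j|^2)^{1/2}. \tag{22}
$$

Summing (21) and (22) over $j$ shows that decoding errors add at most $Cn\tau e^{-\lambda/2}$ to the distortion. Averaging (18) over $[\theta,\tau+\theta]$, the total distortion is at most
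$$
(1-\alpha)\operatorname{Tr}\Theta+Cn(\theta+\alpha\tau+\tau e^{-\lambda/2}).
$$
For large $n$, the constant here does not depend on $C_1$. The expression is therefore at most $\operatorname{Tr}\Theta$ when $C_1$ and $n$ are large. The conditional mean does at least as well as this receiver. ∎

## V. Conclusion

For regular high-dimensional Gauss–Markov sources, nonlinear sensors without feedback reach the power $2R(D)$ to first order. The unavoidable excess has order $n^{3/5}(\log n)^{2/5}$, and order $n^{2/3}$ under the fourth-moment constraint of Theorem 2. The lower bounds allow a shared seed, and the construction uses one. The leading constants remain open, as do fixed dimensions and distortions at which the optimal gain of [1] is singular.

## Appendix

### A. Proof of Lemma 1

(a) Centering a law reduces its relative entropy to $\mathcal N(0,I)$ by half its squared mean. The two inequalities follow by completing the square and by Cauchy–Schwarz.

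(b) For a standard Gaussian $\zeta$ and $|t|\le1/(4\lambda)$,
$$
\log\mathbb E\,e^{t(\zeta^\top Q\zeta-\operatorname{Tr}Q)}\le2t^2\|Q\|^2 .
$$
Apply the variational formula for relative entropy conditionally on $\mathcal G$, average, and optimize over $t$. For the second claim, adjoin the sign of $Z^\top QZ-\operatorname{Tr}Q$ to $\mathcal G$. This increases $\kappa$ by at most $\log2$.

(c) By the Gaussian maximum-entropy bound, $2\kappa\ge\mathbb E\sum_i(\sigma_i-1-\log\sigma_i)$, where $\sigma_i$ are the eigenvalues of $\Sigma$. Each summand is at least $\frac12(1-\sigma_i)_+^2$, so $\mathbb E\|(I-\Sigma)_+\|^2\le4\kappa$. Cauchy–Schwarz gives the first claim. When $\sigma_i<\theta\le e^{-2}$, the summand is at least $\frac12\log(1/\theta)$, which gives the second. ∎

### B. Proof of Lemma 2

We first work in the original time, with $\mathcal P_t=\sigma(U,Y_0^t)$. Put
$$
\kappa_t=\kappa(e_t|\mathcal P_t),\quad d_t=\mathbb Ee_t^\top\Theta e_t,\quad I_t=I(\Xi;Y_0^t|U),\quad \mathsf h_t=\mathsf h(e_t|\mathcal P_t),
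$$
where $\mathsf h$ is differential entropy. For $s\le1$, let
$$
\Sigma_s=e^{As}e^{A^\top s}+\int_0^se^{Ar}\Theta e^{A^\top r}dr=I+sN+O(s^2),\qquad \tilde Z=\Sigma_s^{-1/2}Z .
$$

The Gaussian channel from $e_t$ to $\tilde Z$ preserves $\mathcal N(0,I)$. Its gain matrix has operator norm $\phi$ with $\phi^2\le1-cs$. It therefore factors through an Ornstein–Uhlenbeck step with coefficient $\phi$. Such a step multiplies relative entropy to $\mathcal N(0,I)$ by at most $\phi^2$ [17, Ch. 5]. Thus
$$
\kappa(\tilde Z|\mathcal P_t)\le(1-cs)\kappa_t. \tag{23}
$$

Direct expansion gives
$$
\tfrac12\log\det\Sigma_s=sR+O(ns^2),\qquad
\mathbb E|\tilde Z|^2-\mathbb E|e_t|^2=s(\operatorname{Tr}\Theta-d_t)+O(s^2(n+d_t)).
$$
For any vector $Z$ we have $\mathsf h(Z|\mathcal G)=\frac n2\log2\pi+\frac12\mathbb E|Z|^2-\kappa(Z|\mathcal G)$. Also $\mathsf h(Z|\mathcal P_t)-\mathsf h_{t+s}\le I_{t+s}-I_t$. Combining these facts,
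$$
I_{t+s}-I_t+\mathsf h_{t+s}-\mathsf h_t\ge s\big[R+\tfrac12(\operatorname{Tr}\Theta-d_t)+c\kappa_t\big]-Cs^2(n+d_t).
$$

Take $s=1/n$ and integrate over $[1,T]$. The lower boundary terms are finite. The upper entropy term is at most $O(\log T)$, by the maximum-entropy bound and (1). Hence, for large $T$,
$$
\frac{I_{T+1}}T\ge R-C+\frac cT\int_1^T\kappa_t\,dt .
$$
By Theorem 1, the left side is at most $R+\delta/2$. So $\kappa_t$ has time average at most $C\delta$, and $I_T\ge(R-C)T$.

Choose a large $T$ with $\int_T^{T+1}d_t\,dt\le Cn$, which is possible by (1). Let $u$ be uniform on $[1,T]$, and measure time from $u$. Averaging over $u$ gives $\kappa(e_t|\mathcal P_t)\le C\delta$, the bounds (4), and the fourth-moment bound. It also gives $\mathbb E|e_{t+s}|^2\le\mathbb E|e_t|^2+1$, since the difference consists of boundary terms divided by $T-1$.

For (5), note that
$$
\kappa(Z|\mathcal P)=\kappa(\tilde Z|\mathcal P)+\tfrac12\big(\mathbb E\tilde Z^\top(\Sigma_s-I)\tilde Z-\log\det\Sigma_s\big).
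$$
By (23) and Lemma 1(b), this is at most $C(\delta+ns^2)$. Lemma 1(b), applied to $e_t$ with $Q=e^{A^\top s}e^{As}-I$, gives
$$
\mathbb E|Z|^2-\mathbb E|e_t|^2=E+O(\delta+ns^2).
$$
Since $\mathbb E|\hat Z|^2=\mathbb E|Z|^2-\mathbb E|e_{t+s}|^2$, the second part of (5) follows.

Finally, $\Gamma=\tilde Z^\top\Sigma_s\tilde Z-|e_{t+s}|^2$ and $\operatorname{Tr}\Sigma_s-n=E+O(ns^2)$. Applying the second part of Lemma 1(b) to both terms gives (6). ∎
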